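\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ag}[1]{\langle #1\rangle}
\newcommand{\xle}{x_{\mathrm{le}}}
\newcommand{\xsgd}{x_{\mathrm{sgd}}}
\newcommand{\xcsgd}{x_{\mathrm{csgd}}}

\title[An improvement theorem for local entropy descent]{Deep relaxation with scoping: an improvement theorem\\ for the unmodified local entropy dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
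\noindent\textbf{\emph{Abstract:}}
Chaudhari, Oberman, Osher, Soatto and Carlier showed that an optimally controlled diffusion has no larger expected loss than stochastic gradient descent (SGD). This diffusion stands in for their algorithm, which is the deterministic gradient flow of local entropy with a decreasing smoothing parameter. We extend their inequality to a family of dynamics containing both, by estimating the volume expansion of the flow. For smooth non-convex losses which grow quadratically away from their set of minimizers, we then show that the unmodified flow, started at random, has expected excess loss $O((1/T+n\log(2+T)/\beta)^2)$. Here $T$ is the horizon, $n$ the dimension and $\beta$ the inverse temperature. The excess loss of SGD is at least of order $1/\beta$. In fixed dimension the flow therefore beats SGD by an unbounded factor when $T\gg\sqrt\beta$ and $\log T\ll\sqrt\beta$. Examples show that both thresholds are sharp.

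\medskip
\noindent\textbf{\emph{Keywords:}} local entropy, scoping, viscous Hamilton-Jacobi equation, stochastic gradient descent, Liouville formula, global optimization
}

\section{Introduction}

\subsection{Overview of the main results}

Local entropy smooths a loss function $f:\R^n\to\R$ by running the heat equation on its Gibbs weight,
\begin{equation}\label{eq:le}
f_\gamma(x)=-\frac1\beta\log\int\Big(\frac{\beta}{2\pi\gamma}\Big)^{n/2}
\exp\Big(-\beta f(y)-\frac{\beta}{2\gamma}|x-y|^2\Big)\,dy,\qquad f_0=f.
\end{equation}
It originates in \citet{baldassi} and underlies the Entropy-SGD algorithm of \citet{entropy}. \citet{deep} identified $f_\gamma$ with the solution of a viscous Hamilton-Jacobi equation. In their homogenized model of the algorithm, $\gamma$ is lowered to zero during training, which is called scoping, and the weights follow
\begin{equation}\label{eq:LE}\tag{LE}
dx(t)=-\nabla f_{T-t}(x(t))\,dt,\qquad 0\le t\le T.
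\end{equation}
The question is whether \eqref{eq:LE} reaches a lower loss than
\begin{equation}\label{eq:SGD}\tag{SGD}
dx(t)=-\nabla f(x(t))\,dt+\beta^{-1/2}\,dW(t).
\end{equation}

The main result of \citet[Theorem 12]{deep} answers this question for a different process. They add to \eqref{eq:SGD} the drift $-\alpha$, where $\alpha$ is the optimal control for a terminal cost $V$ and a quadratic running cost, and prove
\begin{equation}\label{eq:old}
\E V(\xcsgd(T))\le \E V(\xsgd(T))-\frac12\,\E\int_0^T|\alpha|^2\,dt.
\end{equation}
This $\alpha$ is not the gradient of local entropy, and the controlled process keeps both the drift and the noise of SGD. The gain is not estimated. As \citet{pavon} points out, \eqref{eq:old} expresses the fact that the zero control does no better than the optimal one. That argument gives no information about \eqref{eq:LE}.

Our first result, Theorem~\ref{thm:general} in Sec.~\ref{s:general}, extends \eqref{eq:old} to every noise level between that of SGD and zero, and to every smooth convex scoping schedule. It contains \eqref{eq:old} as a special case and applies to \eqref{eq:LE}. When the noise is removed, It\^o's formula no longer cancels the viscous term of the PDE. What remains is the integral of $-\Delta f_\gamma$ along the path, and semiconcavity bounds this on the wrong side. We use the fact that this integral is the logarithm of the Jacobian of the flow. Since the flow is injective, it can be large only for a small set of initial points.

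Our second result, Theorem~\ref{thm:main} in Sec.~\ref{s:main}, compares \eqref{eq:LE} with \eqref{eq:SGD} directly. Suppose that $\min f=0$ and that $f$ is smooth and grows quadratically away from its set of minimizers. This set may have many components of positive dimension, and $f$ may have any number of other local minima. Let $k\ge1$ be the least rank of the Hessian at a global minimizer. If $\xle(0)$ is uniform in a ball, $T\ge 1$ and $\beta\ge n^2/k$, then
\begin{equation}\label{eq:new}
\E f(\xle(T))\le C\Big(\frac{\beta}{kT^2}+\frac{n^2\log^2(2+T)}{k\beta}\Big)\ \inf_{t\ge1}\E f(\xsgd(t)).
\end{equation}
The constant $C$ depends on the smoothness and growth constants of $f$ and on the ball, but not otherwise on $n$. Thus the improvement holds for the unmodified dynamics, it is multiplicative and explicit, and SGD cannot undo it by running longer. For $T=\beta$ and fixed $f$, the ratio of the two losses is $O(\beta^{-1}\log^2\beta)$.

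The factor in \eqref{eq:new} is small only when the horizon is neither too short nor too long. Sec.~\ref{s:sharp} shows that this is a property of the dynamics. SGD wins on a parabola when $T\le\sqrt\beta/8$, and on a double well when $\log T\ge C\sqrt\beta$.

Like \eqref{eq:old}, our results are in continuous time and use exact gradients of the smoothed loss. They do not count the cost of computing these gradients.

\section{Background}

\subsection{Guarantees for local entropy and its relatives}

\citet{bardi} justified the homogenization limit of Entropy-SGD for small fixed $\gamma$. Their comparison theorem is between the two-scale system and its limit, with the learning rate as a control. \citet{qiu} studied the optimally controlled Brownian motion, which is \eqref{eq:LE} with the noise $\beta^{-1/2}dW$ put back. In our normalization that paper takes $T=\beta$, and it bounds the excess loss by $O(\beta^{-1}\log\beta)$ for locally H\"older $f$. For smooth $f$, Corollary~\ref{cor:global} gives this rate without the noise, and under quadratic growth Theorem~\ref{thm:main} squares it. The noisy process cannot achieve the squared rate: on a parabola it is worse than SGD (Example~\ref{ex:quad}).

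Noise-free descent on a smoothed Gibbs density with decreasing bandwidth is also known as annealed mean shift \citep{shen} and as probabilistic Gaussian homotopy \citep{gal}. \citet{pesme} prove convergence of a related scheme for log-concave densities. \citet{yi} obtain global convergence of a sampled scheme which also anneals the temperature. They assume that the Gibbs measure is concentrated around one minimizer, near which $f$ is strongly convex, and keep the iterates in a region where the smoothed loss is convex. Our proofs use no such region and do not single out a minimizer.

\subsection{Diffusion models}

Equation \eqref{eq:LE} is the reverse SDE of a diffusion model with its noise deleted. \citet{karczewski} call it the high-density ODE. They prove that it finds the mode of the denoising distribution for Gaussian data, and observe experimentally that it finds points of high density for other data. Their equation (22) is the deterministic case, with $g=0$ and $\theta=1$, of identity \eqref{eq:ito} below. A cancellation between the viscous term and the divergence of the drift is also behind the importance weights of \citet{skreta} for rescaled scores. Here we turn these identities into bounds on the loss of the unweighted flow. The idea of bounding the volume of the initial points which get stuck is familiar from the analysis of saddle points \citep{jin}.

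\section{PDE preliminaries}

Matrix norms are operator norms. The general setting is the following.

\smallskip
\noindent\textbf{(A)} The function $V:\R^n\to[0,\infty)$ is $C^2$ with $\|\nabla^2V\|\le L$. The function $g:\R^n\to\R$ is $C^3$ with $\|\nabla^2 g\|\le M$ and bounded third derivatives.
\smallskip

A gradient step of size $1/L$ cannot make $V$ negative, so
\begin{equation}\label{eq:self}
|\nabla V|^2\le 2LV.
\end{equation}
Let $Z^x$ solve $dZ=-\nabla g(Z)\,ds+\beta^{-1/2}dW$ with $Z^x_0=x$, and define
\[
u(x,\gamma)=-\beta^{-1}\log\E\, e^{-\beta V(Z^x_\gamma)}.
\]
For $g=f$, this is the value function behind \eqref{eq:old}, with $\gamma$ the remaining time. For $g=0$ and $V=f$, it is the local entropy $f_\gamma$. The next two lemmas collect standard facts.

\begin{lemma}\label{lem:pde}
Under \textup{(A)}, the function $u$ is $C^2$ in $x$ and $C^1$ in $\gamma$ on $\R^n\times[0,\infty)$, and
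\begin{equation}\label{eq:HJB}\tag{HJB}
u_\gamma=-\nabla g\cdot\nabla u-\frac12|\nabla u|^2+\frac1{2\beta}\Delta u,\qquad u(x,0)=V(x).
\end{equation}
Moreover $0\le u(x,\gamma)\le\E V(Z^x_\gamma)$, and $\nabla u$ has linear growth in $x$, uniformly for bounded $\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:self}, $e^{-\beta V}$ is bounded together with its first and second derivatives. For such data, and a $C^2$ drift with bounded first and second derivatives, $v=\E e^{-\beta V(Z^x_\gamma)}$ may be differentiated under the expectation and is a classical solution of $v_\gamma=-\nabla g\cdot\nabla v+\Delta v/(2\beta)$ \citep[Chap.~5]{friedman}. Substituting $v=e^{-\beta u}$ gives \eqref{eq:HJB}. The bounds on $u$ follow from $V\ge0$ and Jensen's inequality.

The weight $w=\exp(\beta u(x,\gamma)-\beta V(Z^x_\gamma))$ has mean one, so
\begin{equation}\label{eq:tilt}
\E[wV(Z^x_\gamma)]=u-\beta^{-1}\E[w\log w]\le u.
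\end{equation}
We have $\nabla u=\E[w\,(\partial_xZ^x_\gamma)^\top\nabla V(Z^x_\gamma)]$ and $\|\partial_xZ^x_\gamma\|\le e^{M\gamma}$. Hence \eqref{eq:self} and \eqref{eq:tilt} give $|\nabla u|^2\le2Le^{2M\gamma}u$. Finally, $u\le \E V(Z^x_\gamma)$ grows at most quadratically in $x$.
\end{proof}

\begin{lemma}\label{lem:le}
Assume \textup{(A)} with $g=0$ and $V=f$. For $\gamma>0$, let $\ag{\cdot}$ be the average over $y$ for the probability density proportional to $\exp(-\beta f(y)-\beta|x-y|^2/(2\gamma))$. Then
\begin{equation}\label{eq:ids}
\nabla u=\frac{x-\ag y}{\gamma}=\ag{\nabla f},\qquad
u_\gamma=\frac{n}{2\beta\gamma}-\frac{\ag{|x-y|^2}}{2\gamma^2},\qquad \ag f\le u,
\end{equation}
and for every $z\in\R^n$,
\begin{equation}\label{eq:upper}
u(x,\gamma)\le f(z)+\frac{|x-z|^2}{2\gamma}+\frac n{2\beta}\log(1+L\gamma).
\end{equation}
\end{lemma}

\begin{proof}
The identities follow by differentiating \eqref{eq:le}, with the $x$-derivative placed on either factor of the convolution. The inequality $\ag f\le u$ is \eqref{eq:tilt}. For \eqref{eq:upper}, put $y=z+h$. With $a=\nabla f(z)+(z-x)/\gamma$,
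\[
f(y)+\frac{|x-y|^2}{2\gamma}\le f(z)+\frac{|x-z|^2}{2\gamma}+a\cdot h+\frac{1+L\gamma}{2\gamma}|h|^2.
\]
Insert this in \eqref{eq:le}, and bound the resulting Gaussian integral below by its value for $a=0$.
\end{proof}

\section{Improvement at every noise level}\label{s:general}

\subsection{A family of scoped dynamics}

A \emph{schedule} is a $C^2$ function $\gamma:[0,T]\to[0,\infty)$ whose speed $\theta=-\gamma'$ is positive and non-increasing. Linear and exponential scoping both qualify. Write $\gamma_0=\gamma(0)$ and $\theta_0=\theta(0)$. For a noise level $\kappa\in[0,1]$, consider
\begin{equation}\label{eq:S}\tag{Scoped}
dx(t)=-\big[\theta(t)\nabla g(x(t))+\nabla u(x(t),\gamma(t))\big]\,dt+\sqrt{\kappa\,\theta(t)/\beta}\ dW(t).
\end{equation}
We take $x(0)$ uniform in the ball $B(x_0,r)$ and independent of $W$. By Lemma~\ref{lem:pde} the drift is $C^1$ in $x$ with linear growth. So there is a unique solution, and $\sup_{t\le T}|x(t)|$ has moments of all orders. Define
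\[
\EE(t)=\int_0^t|\nabla u(x(s),\gamma(s))|^2\,ds.
\]
When $\gamma(t)=T-t$, the choice $g=f$, $\kappa=1$ gives the controlled process in \eqref{eq:old}, with $\alpha=\nabla u$. The choice $g=0$, $V=f$, $\kappa=0$ gives \eqref{eq:LE}.

\subsection{Volume estimate for the viscous term}

The next lemma bounds the Laplacian along a typical path without using any pointwise lower bound on $\nabla^2u$.

\begin{lemma}\label{lem:volume}
There is a continuous process $\xi_t$, with $\E e^{\xi_t}\le1$ for each $t\in[0,T]$, such that
\[
\ell(t):=-\int_0^t\Delta u(x(s),\gamma(s))\,ds\ \le\ 2nM\gamma_0+(n+1)\log\Big(2+\frac{\sqrt{t\,\EE(t)}}{r}\Big)+\xi_t .
\]
\end{lemma}

\begin{proof}
Fix the Brownian path. The noise is additive, so subtracting it turns \eqref{eq:S} into an ordinary differential equation. The map $\Phi_t:x(0)\mapsto x(t)$ is therefore $C^1$ and injective. By Liouville's formula and $\int_0^T\theta\le\gamma_0$, its Jacobian determinant $J_t$ satisfies
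\begin{equation}\label{eq:liouville}
\ell(t)=\log J_t+\int_0^t\theta(s)\,\Delta g(x(s))\,ds\le\log J_t+nM\gamma_0.
\end{equation}
Let $\bar x$ solve \eqref{eq:S} with the term $\nabla u$ deleted, the same noise, and $\bar x(0)=x_0$. Put $\bar r=re^{M\gamma_0}$. The Gr\"onwall and Cauchy-Schwarz inequalities give
\begin{equation}\label{eq:gronwall}
|x(t)-\bar x(t)|\le \bar r\,\big(1+\sqrt{t\,\EE(t)}/r\big).
\end{equation}
Since $\int_0^\infty ns^{n-1}(1+s)^{-n-1}ds=1$, the function
\[
q_t(y)=|B(0,\bar r)|^{-1}\big(1+|y-\bar x(t)|/\bar r\big)^{-n-1}
\]
is a probability density. It does not depend on $x(0)$. Define $e^{\xi_t}=|B(0,r)|\,q_t(x(t))\,J_t$. Changing variables by the injective map $\Phi_t$,
\[
\E[e^{\xi_t}\mid W]=\int_{\Phi_t(B(x_0,r))}q_t(y)\,dy\le1.
\]
By the definition of $\xi_t$,
\[
\log J_t=\xi_t+nM\gamma_0+(n+1)\log\big(1+|x(t)-\bar x(t)|/\bar r\big).
\]
Combine this with \eqref{eq:liouville} and \eqref{eq:gronwall}.
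\end{proof}

\subsection{The general inequality}

\begin{theorem}\label{thm:general}
Assume \textup{(A)} and let $x$ solve \eqref{eq:S}. For $\delta>0$, put
\[
c_*=1-\frac{\theta_0}2-(1-\kappa)\delta,\qquad
\Lambda=2nM\gamma_0+(n+1)\log\Big(2+\sqrt{\frac{n\gamma_0}{\delta\beta r^2}}\Big).
\]
Then
\begin{equation}\label{eq:mean}
\E u(x(T),\gamma(T))+c_*\,\E\,\EE(T)\le\E u(x(0),\gamma_0)+(1-\kappa)\frac{\theta_0\Lambda}{2\beta}.
\end{equation}
In particular, if $\gamma(T)=0$,
\begin{equation}\label{eq:mean2}
\E V(x(T))\le\E V\big(Z^{x(0)}_{\gamma_0}\big)-c_*\,\E\int_0^T|\nabla u|^2\,dt+(1-\kappa)\frac{\theta_0\Lambda}{2\beta}.
\end{equation}
If $\kappa=0$, there is a random variable $\xi$ with $\E e^\xi\le1$ such that, almost surely,
\begin{equation}\label{eq:path}
u(x(T),\gamma(T))+c_*\,\EE(T)\le u(x(0),\gamma_0)+\frac{\theta_0}{2\beta}(\Lambda+\xi).
\end{equation}
\end{theorem}

\begin{proof}
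Write $\EE=\EE(T)$. It\^o's formula and \eqref{eq:HJB} give
\begin{equation}\label{eq:ito}
d\,u(x(t),\gamma(t))=-\Big(1-\frac\theta2\Big)|\nabla u|^2dt-(1-\kappa)\frac{\theta}{2\beta}\Delta u\,dt+\sqrt{\kappa\theta/\beta}\ \nabla u\cdot dW.
\end{equation}
The last term is a martingale, by the linear growth of $\nabla u$. For the middle term, integrate by parts:
\[
-\int_0^T\theta\,\Delta u\,dt=\theta_0\int\ell\,d\nu,\qquad
\nu=\frac{\theta(T)\,\mathrm{Dirac}_T-\theta'(t)\,dt}{\theta_0}.
\]
As $\theta$ is non-increasing, $\nu$ is a probability measure on $[0,T]$. Its mean is $\theta_0^{-1}\int_0^T\theta\le\gamma_0/\theta_0$. Put $\xi=\int\xi_t\,d\nu(t)$, so that $\E e^\xi\le1$ by Jensen's inequality. Lemma~\ref{lem:volume} and the concavity of $t\mapsto\log(2+\sqrt{t\EE}/r)$ give
\[
\int\ell\,d\nu\le2nM\gamma_0+(n+1)\log\Big(2+\frac{\sqrt{\gamma_0\EE/\theta_0}}{r}\Big)+\xi.
\]
Define $s,b\ge0$ by $s^2=4\beta\delta\EE/((n+1)\theta_0)$ and $b^2=n\gamma_0/(\delta\beta r^2)$. The logarithm is at most $\log(2+bs)\le\log(2+b)+s^2/2$. Hence
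\[
-\frac1{2\beta}\int_0^T\theta\,\Delta u\,dt\le\frac{\theta_0}{2\beta}(\Lambda+\xi)+\delta\EE.
\]
Insert this in the integral of \eqref{eq:ito} and use $\theta\le\theta_0$. For $\kappa=0$ we obtain \eqref{eq:path}. For general $\kappa$, use $\xi\le e^\xi-1$ and take expectations to obtain \eqref{eq:mean}. Then \eqref{eq:mean2} follows from Lemma~\ref{lem:pde}.
\end{proof}

\begin{remark}[The controlled case]
For $g=f$, $\kappa=1$ and $\gamma(t)=T-t$, the last term of \eqref{eq:mean2} vanishes and $c_*=1/2$. This is \eqref{eq:old}. Lemma~\ref{lem:volume} is not needed when $\kappa=1$, so the initial point may then be deterministic.
\end{remark}

At the other end of the family we obtain a global guarantee for deterministic descent. It needs no hypothesis on the critical points or the minimizers of $f$.

\begin{corollary}\label{cor:global}
Let $f\ge0$ be $C^2$ with $\|\nabla^2f\|\le L$. Let $dx=-\nabla f_{\gamma(t)}(x)\,dt$, with $x(0)$ uniform in $B(x_0,r)$, for a schedule with $\theta_0\le1$ and $\gamma(T)=0$. For each $s>0$, with probability at least $1-e^{-s}$,
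\[
f(x(T))\le\min_z\Big\{f(z)+\frac{|x(0)-z|^2}{2\gamma_0}\Big\}+\frac n{2\beta}\log(1+L\gamma_0)
+\frac{\theta_0}{2\beta}\Big[(n+1)\log\Big(2+\sqrt{\frac{2n\gamma_0}{\beta r^2}}\Big)+s\Big].
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:path} with $g=0$ and $\delta=1/2$, so that $c_*\ge0$. Then use \eqref{eq:upper} and $\mathbb P(\xi>s)\le e^{-s}$.
\end{proof}

\section{Local entropy descent versus SGD}\label{s:main}

Corollary~\ref{cor:global} leaves an error of order $(n/\beta)\log T$ for \eqref{eq:LE}. This exceeds the loss of SGD whenever SGD settles in a global minimum. In this section we show that the true error is at most of the order of the square of that bound. Write $\MM=\{f=0\}$ and $d(x)=\operatorname{dist}(x,\MM)$.

\smallskip
\noindent\textbf{(B)} The function $f$ is $C^2$ and non-constant, with $\min f=0$. Its Hessian is $K$-Lipschitz and $\|\nabla^2f\|\le L$. For some $\mu>0$, we have $f(x)\ge\frac\mu2d(x)^2$ for all $x$.
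\smallskip

The growth condition concerns only the values of $f$. It allows saddle points and local minima which are not global.

\subsection{The Hessian on the set of minimizers}

The following lemma is essentially the implication from quadratic growth to the Morse-Bott property in \citet{rebjock}. We give a direct proof of the parts that we use.

\begin{lemma}\label{lem:geom}
Assume \textup{(B)}. Let $z\in\MM$ and $H=\nabla^2f(z)$, which is positive semi-definite.
\begin{enumerate}
\item[(i)] Every non-zero eigenvalue of $H$ is at least $\mu$.
\item[(ii)] If $x\notin\MM$ and $|x-z|=d(x)$, then $x-z$ is in the range of $H$.
\item[(iii)] The number $k=\min_{z\in\MM}\operatorname{rank}\nabla^2f(z)$ is at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Hv=\lambda v$ with $|v|=1$ and $\lambda>0$. For $s>0$, let $z'\in\MM$ be nearest to $z+sv$, so that $|z'-z|\le2s$. Since $\nabla f(z')=\nabla f(z)=0$, Taylor's formula gives $|H(z'-z)|\le2Ks^2$. Hence
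\[
d(z+sv)\ge v\cdot(z+sv-z')\ge s-2Ks^2/\lambda.
\]
As $f(z+sv)=\lambda s^2/2+O(s^3)$, the growth condition gives $\lambda\ge\mu$ when $s\to0$.

(ii) If $Hv=0$, then $f(z+sv)=O(|s|^3)$, and so $d(z+sv)=o(s)$. Therefore
\[
d(x)\le|x-z-sv|+d(z+sv)=d(x)-s\,v\cdot(x-z)/d(x)+o(s).
\]
Taking both signs of $s$ gives $v\cdot(x-z)=0$.

(iii) The set $\MM_0=\{z\in\MM:\nabla^2f(z)=0\}$ is closed. Suppose that $z\in\MM_0$, $x\notin\MM$ and $2K|x-z|<\mu$. A point $z'\in\MM$ nearest to $x$ has $\|\nabla^2f(z')\|<\mu$. Then $\nabla^2f(z')=0$ by (i), which contradicts (ii). So $f$ vanishes near each point of $\MM_0$, and $\MM_0$ is open. Since $f$ is non-constant, $\MM_0$ is empty.
\end{proof}

\subsection{Contraction toward the minimizers}

For $f=\mu|x|^2/2$, the flow \eqref{eq:LE} conserves the ratio of $d(x(t))$ to $T-t+1/\mu$. In general, the increase of this ratio is bounded by quantities which Theorem~\ref{thm:general} controls. The estimate holds along every trajectory, however far it is from $\MM$.

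\begin{lemma}\label{lem:contract}
Assume \textup{(B)} and let $x$ solve \eqref{eq:LE}. Put
\[
\sigma(t)=T-t+\frac1\mu,\qquad U(t)=f_{T-t}(x(t)),\qquad \overline U=\int_0^T\frac{U(t)}{\mu\sigma(t)^2}\,dt.
\]
Then
\[
\mu\,d(x(T))\le\frac{d(x(0))}{T}+\frac K\mu\Big(18\,\overline U+8\,\EE(T)+\frac{4n}\beta\log(1+\mu T)\Big).
\]
\end{lemma}

\begin{proof}
Write $\gamma=T-t$, $p=\nabla f_\gamma(x(t))$, $D=d(x(t))$ and $Q=\ag{|x(t)-y|^2}$. All averages are taken at $(x(t),\gamma)$.

1. The function $D$ is Lipschitz. We claim that at every $t\in(0,T)$ where it is differentiable,
\begin{equation}\label{eq:ratio}
\Big(\frac D\sigma\Big)'\le\frac K\mu\Big(\frac{4Q}{\sigma^2}+\frac{2U}{\mu\sigma^2}\Big).
\end{equation}
If $D(t)=0$, then $D'(t)=0$ and the claim holds. Otherwise let $z\in\MM$ be nearest to $x=x(t)$, and put $v=(x-z)/D$ and $H=\nabla^2f(z)$. The function $s\mapsto|x(s)-z|$ touches $D$ from above at $t$, so $D'=-v\cdot p$.

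We now use both expressions for the gradient in \eqref{eq:ids}. The second one and Taylor's formula at $z$ give
\[
p=H(\ag y-z)+e,\qquad |e|\le\tfrac K2\ag{|y-z|^2}.
\]
The first one says $\ag y=x-\gamma p$. Hence $p=(I+\gamma H)^{-1}(DHv+e)$. By Lemma~\ref{lem:geom}, the unit vector $v$ is a combination of eigenvectors of $H$ with eigenvalues at least $\mu$. It follows that
\[
v\cdot p\ge\frac{\mu D}{1+\gamma\mu}-\frac{|e|}{1+\gamma\mu}=\frac D\sigma-\frac{|e|}{\mu\sigma}.
\]
Since $\sigma'=-1$, we get $(D/\sigma)'\le|e|/(\mu\sigma^2)$. Next,
\[
|y-z|\le|y-x|+d(x)\le2|y-x|+d(y).
\]
The growth condition and $\ag f\le U$ then give $\ag{|y-z|^2}\le8Q+4U/\mu$. This proves \eqref{eq:ratio}.

2. By \eqref{eq:ids},
\[
U'=-|p|^2-\frac n{2\beta\gamma}+\frac Q{2\gamma^2}.
\]
Let $\omega(t)=(\gamma/\sigma)^2$. Then $0\le\omega\le1$, $\omega(T)=0$, $\omega/\gamma\le 1/\sigma$ and $0\le-\omega'\le2/(\mu\sigma^2)$. Since $U\ge0$, integration by parts gives $\int_0^T\omega U'\,dt\le2\overline U$. Therefore
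\[
\int_0^T\frac Q{\sigma^2}\,dt=\int_0^T\omega\Big(2U'+2|p|^2+\frac n{\beta\gamma}\Big)dt
\le4\overline U+2\EE(T)+\frac n\beta\log(1+\mu T).
\]
Integrate \eqref{eq:ratio}, and use $\sigma(T)=1/\mu$ and $\sigma(0)\ge T$.
\end{proof}

\subsection{Improvement in the expected loss}

\begin{theorem}\label{thm:main}
Assume \textup{(B)}. Let $\xle$ solve \eqref{eq:LE} with $\xle(0)$ uniform in $B(x_0,r)$, and let $R=d(x_0)+r$. Let $\xsgd$ solve \eqref{eq:SGD} with any square-integrable initial condition. There are constants $C,c>0$, depending only on $L,K,\mu,r,R$, such that
\begin{align}
\E f(\xle(T))&\le C\Big(\frac1T+\frac{n\log(2+T)}\beta\Big)^2 &&\text{for } T\ge1,\ \beta\ge n,\label{eq:a}\\
\E f(\xsgd(t))&\ge \frac{c\,k}\beta &&\text{for } t\ge1,\ \beta\ge n^2/k.\label{eq:b}
\end{align}
Consequently \eqref{eq:new} holds, with constant $2C/c$, for all $T\ge1$ and $\beta\ge n^2/k$.
\end{theorem}

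\begin{proof}
1. Put $\eta=1/T+n\log(2+T)/\beta$. Fix $t\in(0,T]$, and apply \eqref{eq:path} on the interval $[0,t]$ with $g=0$, $\gamma_0=T$, $\theta=1$ and $\delta=1/4$. Bound $U(0)$ by \eqref{eq:upper}, with $z$ a minimizer nearest to $\xle(0)$. Since $\beta\ge n$, we obtain
\[
U(t)+\frac14\EE(t)\le\frac{R^2}{2T}+\frac n{2\beta}\log(1+LT)+\frac{n+1}{2\beta}\log\Big(2+\frac{2\sqrt T}r\Big)+\frac\xi{2\beta}.
\]
Here $\xi$ depends on $t$, and $\E\max(\xi,0)^2\le2\E e^\xi\le2$. Both terms on the left are non-negative. So $U(t)$ and $\EE(t)$ have $L^2(\mathbb P)$ norm at most $C_1\eta$, where $C_1$ depends only on $L,r,R$. The measure $dt/(\mu\sigma^2)$ has mass at most one, so Minkowski's inequality gives the same bound for $\overline U$. By Lemma~\ref{lem:contract},
\[
\big(\E\, d(\xle(T))^2\big)^{1/2}\le C_2\eta,
\]
where $C_2$ depends only on $L,K,\mu,r,R$. Since $f\le Ld^2/2$, this proves \eqref{eq:a}.

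2. By Lemma~\ref{lem:geom}, $\Delta f\ge k\mu$ on $\MM$. The function $\Delta f$ is $nK$-Lipschitz, so on all of $\R^n$,
\[
\Delta f\ge k\mu-nK\sqrt{2f/\mu}\ge\frac{k\mu}2-\frac{n^2K^2}{k\mu^2}f.
\]
Let $m(t)=\E f(\xsgd(t))$ and $A=2L+K^2/(2\mu^2)$. It\^o's formula, \eqref{eq:self} and $\beta\ge n^2/k$ give
\[
m'(t)=\E\Big[-|\nabla f|^2+\frac1{2\beta}\Delta f\Big]\ge\frac{k\mu}{4\beta}-A\,m(t).
\]
Hence $m(t)\ge k\mu(1-e^{-At})/(4A\beta)$, which proves \eqref{eq:b}. Since $k\le n$, the condition $\beta\ge n^2/k$ implies $\beta\ge n$. Dividing \eqref{eq:a} by \eqref{eq:b} gives \eqref{eq:new}.
\end{proof}

\begin{remark}[Normalization of the temperature]
The invariant density of \eqref{eq:SGD} is proportional to $e^{-2\beta f}$, while \eqref{eq:le} uses $e^{-\beta f}$. The bounds \eqref{eq:a} and \eqref{eq:b} are proved separately, so changing $\beta$ by a fixed factor in one of the two dynamics affects only constants.
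\end{remark}

\section{Sharpness: short and long horizons}\label{s:sharp}

In this section $n=1$, and all dynamics start from the uniform distribution on $[-\frac12,\frac12]$.

\subsection{Short horizons}

\begin{example}[Parabola]\label{ex:quad}
Let $f(x)=x^2/2$. Then $f_\gamma'(x)=x/(1+\gamma)$, so $\xle(T)=\xle(0)/(1+T)$ and
\[
\E f(\xle(T))=\frac1{24(1+T)^2},\qquad
\E f(\xsgd(T))=\frac{e^{-2T}}{24}+\frac{1-e^{-2T}}{4\beta}.
\]
For $1\le T\le\sqrt\beta/8$, the second number is at most $4e^{-2}+3/8<1$ times the first. So SGD wins in this range.

Adding the noise $\beta^{-1/2}dW$ to \eqref{eq:LE} increases its expected loss by $T/(2\beta(1+T))$. The resulting process loses to SGD for every $T\ge1$. Thus \eqref{eq:new} is false for the noisy local entropy dynamics, which is the version with an optimal control interpretation.
\end{example}

\subsection{Long horizons}

Heavy smoothing merges two wells into a single one, whose minimum may lie on the barrier between them. During a long run the trajectory comes very close to this point, and it is then late in leaving it.

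\begin{theorem}\label{thm:lower}
Let $f=(\varphi-2)^2$, where $\varphi(x)=\sqrt{1+3x^2}$. Then \textup{(B)} holds with $\MM=\{-1,1\}$. There is an absolute constant $c>0$ such that, for $\beta\ge3$ and $T\ge1$, almost surely
\[
f(\xle(T))\ge c\,\min\Big\{1,\ \frac1T+\frac{\log(2+T/\beta)}\beta\Big\}^2.
\]
On the other hand, $\E f(\xsgd(t))\le10/\beta$ for $t\ge\beta$. In particular, there is an absolute constant $C$ such that $\E f(\xle(T))>\E f(\xsgd(T))$ whenever $\beta\ge C$ and $\log T\ge C\sqrt\beta$.
\end{theorem}

\begin{proof}
We have $f'=6x(\varphi-2)/\varphi$ and $f''=6-12/\varphi^3$. So $|f''|\le6$ and $f'''$ is bounded. Also $|\varphi-2|=3|x^2-1|/(\varphi+2)\ge d(x)$, because $\varphi+2\le3(1+|x|)$. Thus $f\ge d^2$ and (B) holds. Write $u(x,\gamma)=f_\gamma(x)$, $x=\xle$ and $\gamma=T-t$. Since $u$ is even in $x$, the flow preserves sign, and we may assume $x(t)\ge0$.

1. We first limit the speed of approach to the minimizer. For $s\ge0$ we have $\varphi(1-s)\le\varphi(1+s)$, and $\varphi(1-s)+\varphi(1+s)\ge4$ by convexity. Hence $f(1-s)\le f(1+s)$. It follows that $\ag y\le1$ at $x=1$, that is, $u_x(1,\gamma)\ge0$.

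We also have the standard semiconcavity bound $u_{xx}\le1/(\gamma+1/6)$. To check it, write $f(y)=3y^2+5-4\varphi(y)$ and complete the square in \eqref{eq:le}. Up to a function of $\gamma$,
\[
u(x,\gamma)-\frac{3x^2}{1+6\gamma}=-\frac1\beta\log\E\exp\Big(4\beta\varphi\Big(\frac{x}{1+6\gamma}+\zeta\Big)\Big),
\]
where $\zeta$ is a centered Gaussian variable. The right side is concave in $x$ by H\"older's inequality.

These two facts give $u_x(x,\gamma)\ge-(1-x)/(\gamma+1/6)$ for $x\le1$. So $(1-x(t))/(\gamma+1/6)$ is non-decreasing, and $x(t)$ stays below $1$. In particular,
\begin{equation}\label{eq:late}
d(x(T))\ge\frac1{14\gamma_1}\qquad\text{if } 1\le\gamma_1\le T\text{ and }x(T-\gamma_1)\le\tfrac12.
\end{equation}

2. Next we limit the speed of departure from the barrier. Let $0\le x\le1$ and $\gamma\ge1$. Integration by parts gives $\ag{y\,(f'(y)+(y-x)/\gamma)}=1/\beta$. Since $yf'(y)\ge6y^2-7|y|$, we get
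\[
6\ag{y^2}\le1+8\ag{|y|}\le5+4\ag{y^2},
\]
so $\ag{y^2}\le3$. The mean $\ag y$ vanishes at $x=0$, and its $x$-derivative is $\beta/\gamma$ times the variance of $y$. Hence $\ag y\le3\beta x/\gamma$. Along the flow, while $\gamma\ge1$,
\[
\frac{d}{dt}\Big(\frac x\gamma\Big)=\frac{\ag y}{\gamma^2}\le\frac{3\beta}{\gamma^2}\cdot\frac x\gamma,
\qquad\text{and so}\qquad x(T-\gamma_1)\le\frac{\gamma_1}{2T}\,e^{3\beta/\gamma_1}\quad(1\le\gamma_1\le T).
\]
Suppose that $T\ge e^3\beta$. Put $\lambda=\min\{\beta,\log(T/\beta)\}$ and $\gamma_1=3\beta/\lambda\in[3,\beta]$. Then $x(T-\gamma_1)\le1/2$, and \eqref{eq:late} gives $d(x(T))\ge\lambda/(42\beta)$. For every $T\ge1$, the choice $\gamma_1=T$ gives $d(x(T))\ge1/(14T)$. When $T\le e^3\beta$, the term $\log(2+T/\beta)/\beta$ is at most a constant times $1/T$. Together with $f\ge d^2$, these estimates prove the lower bound.

3. Let $\LL$ be the generator of \eqref{eq:SGD} and let $F=e^{\beta f}$. Then $\LL F=\frac12(f''-\beta f'^2)F$. For $|x|\le1/4$ we have $f''\le-2$. For $|x|\ge1/4$ we have $f'^2=36x^2f/\varphi^2\ge f$. So $\LL F\le-F$ wherever $\beta f\ge8$. Where $\beta f<8$, we have $\LL F\le3F\le -F+4e^8$. It\^o's formula, with localization and Fatou's lemma, gives
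\[
\E F(\xsgd(t))\le e^{\beta-t}+4e^8,
\]
since $f\le1$ initially. For $t\ge\beta$, Jensen's inequality yields $\beta\,\E f(\xsgd(t))\le\log(1+4e^8)<10$. The last assertion follows by comparing the two bounds.
\end{proof}

\begin{remark}[Optimality of the rate]
For $n=1$, Theorem~\ref{thm:lower} matches \eqref{eq:a} up to a constant when $T\le\beta/\log\beta$ and when $\beta^2\le T\le e^\beta$. Between these ranges the two bounds differ by at most a factor $O(\log^2\beta)$. We do not claim that the dependence on $n$ is optimal.
\end{remark}

\begin{remark}[Random initialization]
For the double well, the trajectory of \eqref{eq:LE} started at $0$ stays at this local maximum for every $T$ and $\beta$. So Corollary~\ref{cor:global} and Theorem~\ref{thm:main} cannot hold uniformly as $r\to0$. Their proofs lose only powers of $\log(1/r)$.
\end{remark}

\section{Discussion}

The gain of scoped local entropy descent over SGD has two sources. Smoothing at a large scale makes $f_T$ small at the initial point, and the volume estimate shows that most trajectories carry this small value down to $\gamma=0$. The flow also contracts toward the set of minimizers. With no noise to oppose the contraction, a bound of size $\eta$ on the smoothed loss becomes a bound of size $\eta$ on the distance, and hence of size $\eta^2$ on the loss. This takes the flow below the level $k/\beta$ which limits SGD.

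For linear scoping in fixed dimension, the upper bound is minimized by an initial scope of the order of $\beta$. The advantage persists from a multiple of $\sqrt\beta$ up to $e^{c\sqrt\beta}$, and it can be lost on either side of this range.

We have not proved a gain in the number of gradient evaluations. The inner loop of Entropy-SGD samples the density in Lemma~\ref{lem:le}. This density is strongly log-concave for $\gamma<1/L$, but for the large values of $\gamma$ used here the inner loop may mix slowly. It remains open to identify classes of non-convex losses for which \eqref{eq:new} survives with an inner loop of polynomial length.

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Baldassi et~al.(2015)]{baldassi}
Baldassi, C., Ingrosso, A., Lucibello, C., Saglietti, L., and Zecchina, R. (2015). Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. \emph{Phys. Rev. Lett.}, 115:128101.

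\bibitem[Bardi and Kouhkouh(2022)]{bardi}
Bardi, M. and Kouhkouh, H. (2022). Deep relaxation of controlled stochastic gradient descent via singular perturbations. arXiv:2209.05564.

\bibitem[Chaudhari et~al.(2016)]{entropy}
Chaudhari, P., Choromanska, A., Soatto, S., LeCun, Y., Baldassi, C., Borgs, C., Chayes, J., Sagun, L., and Zecchina, R. (2016). Entropy-SGD: biasing gradient descent into wide valleys. arXiv:1611.01838.

\bibitem[Chaudhari et~al.(2017)]{deep}
Chaudhari, P., Oberman, A., Osher, S., Soatto, S., and Carlier, G. (2017). Deep relaxation: partial differential equations for optimizing deep neural networks. arXiv:1704.04932.

\bibitem[Friedman(1975)]{friedman}
Friedman, A. (1975). \emph{Stochastic Differential Equations and Applications}, Vol.~1. Academic Press.

\bibitem[Gal et~al.(2026)]{gal}
Gal, E., Wu Fung, S., and Haber, E. (2026). Probabilistic Gaussian homotopy: a probability-space continuation framework for nonconvex optimization. arXiv:2603.13546.

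\bibitem[Jin et~al.(2017)]{jin}
Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. (2017). How to escape saddle points efficiently. In \emph{ICML}.

\bibitem[Karczewski et~al.(2024)]{karczewski}
Karczewski, R., Heinonen, M., and Garg, V. (2024). Diffusion models as cartoonists: the curious case of high density regions. arXiv:2411.01293.

\bibitem[Pavon(2022)]{pavon}
Pavon, M. (2022). On local entropy, stochastic control and deep neural networks. arXiv:2204.13049.

\bibitem[Pesme et~al.(2025)]{pesme}
Pesme, S., Meanti, G., Arbel, M., and Mairal, J. (2025). MAP estimation with denoisers: convergence rates and guarantees. arXiv:2507.15397.

\bibitem[Qiu(2026)]{qiu}
Qiu, J. (2026). Stochastic control methods for optimization. arXiv:2601.01248.

\bibitem[Rebjock and Boumal(2023)]{rebjock}
Rebjock, Q. and Boumal, N. (2023). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

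\bibitem[Shen et~al.(2005)]{shen}
Shen, C., Brooks, M., and van den Hengel, A. (2005). Fast global kernel density mode seeking with application to localisation and tracking. In \emph{ICCV}.

\bibitem[Skreta et~al.(2025)]{skreta}
Skreta, M., Akhound-Sadegh, T., Ohanesian, V., Bondesan, R., Aspuru-Guzik, A., Doucet, A., Brekelmans, R., Tong, A., and Neklyudov, K. (2025). Feynman-Kac correctors in diffusion: annealing, guidance, and product of experts. In \emph{ICML}, PMLR 267:55906--55949.

\bibitem[Yi et~al.(2026)]{yi}
Yi, Z., Pan, C., Shi, G., and Qu, G. (2026). Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.

\end{thebibliography}
}

\end{document}
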